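# Two-Tailed Averaging Revisited: Once-in-a-While Optimality from a Single Crossing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-Tailed Averaging (Melis, 2022) decides how many recent optimization iterates to average by letting a short running average compete with a long one. Its main guarantee has three parts: both lengths are bounded in terms of the optimal length, the long average is replaced infinitely often, and its length is optimal up to rounding at least once between replacements. The original analysis gives each part a separate argument in which one length overtakes another. We show that a single such event suffices. We follow one average from its start to its removal and record the first time it reaches the optimal length. This time lies between the average's promotion and its removal, and each part of the guarantee follows in a few lines, with the original assumptions and constants. The same inequality determines the number of replacements up to a factor of two.

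## 1 Introduction

Averaging the last iterates of a stochastic optimizer reduces their noise, but the best number of iterates to average is unknown and changes during training. Two-Tailed Averaging (2TA) tracks this number with two running averages. Whenever the short one performs at least as well as the long one, the algorithm *switches*: it discards the long average, promotes the short one, and starts a new short one.

Under four idealizing assumptions, Melis (2022, Propositions 1–3) proves the following.

- *Bounded lengths*: The short average stays below the optimal length, and the long one stays below twice that length plus one evaluation period.
- *Recurring switches*: There is no last switch.
- *Once-in-a-while optimality*: Between consecutive switches, the long average attains the optimal length up to rounding.

The original proof studies the short and the long length as separate sequences, which drop at every switch. However, each long average is a former short average, and the length of an individual average is just the time elapsed since it was started. The first time this length reaches the optimum is therefore determined by the starting point, regardless of what the algorithm does afterwards. We call it the *crossing time*. Our proof consists of one observation:

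> An average is promoted no later than its crossing time and discarded no earlier.

The first half gives the bounds and the recurrence of switches. The two halves together give optimality and identify the step at which it occurs.

## 2 Related Works

### 2.1 Averaging in Pure Optimization

Ruppert (1988) and Polyak and Juditsky (1992) average the whole trajectory, while Rakhlin et al. (2011) and Jain et al. (2018) analyze averages of a final segment. Le Roux (2019) approximates a tail of prescribed length in constant memory. His two-accumulator scheme resets an accumulator as soon as its count reaches the prescribed length. Our crossing time is the step at which that rule would fire if it were told the optimal length. We use it only in the analysis.

### 2.2 Averaging for Generalization

Izmailov et al. (2018) average weights to improve generalization, and Merity et al. (2017) use the validation loss to decide when averaging begins. In work on concept drift, Bach and Maloof (2008) replace a long-memory learner when a short-memory one outperforms it.

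The closest work is Melis (2022), which contains the only earlier proof of the guarantee that we know. The algorithm, the assumptions and the three statements are from that paper. So are three ingredients that we reuse: Assumption 2 forces a switch, Assumption 1 prevents one, and the long length is the sum of two short lengths. Our contribution is to derive everything from one inequality between switch points and crossing times. No result from the literature is used in the proofs.

Sections 3 and 4 fix the setting, Section 5 states the results, and Appendix A proves them.

## 3 Problem Statement

Fix iterates $\theta_1,\theta_2,\dots$, a real-valued loss $f$ on the weight space, and an evaluation period $E\in\mathbb N$. The letters $n$ and $a$ denote nonnegative multiples of $E$, which we call *steps*. For $n\ge E$ and integers $1\le\Delta\le n$, let

$$
\operatorname{avg}(n,\Delta)=\frac1\Delta\sum_{i=n-\Delta+1}^{n}\theta_i,
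\qquad
\mathcal O(n)=\operatorname*{arg\,min}_{1\le\Delta\le n}f(\operatorname{avg}(n,\Delta)).
$$

If there are several minimizers, any one of them may be fixed. We set $\mathcal O(0)=1$ for convenience.

The lengths reported by the algorithm are multiples of $E$, so its targets are the rounded optima

$$
\mathcal O_E(n)=E\lfloor \mathcal O(n)/E\rfloor,
\qquad
\mathcal O^E(n)=E\lceil \mathcal O(n)/E\rceil .
$$

## 4 The Algorithm

Like the original analysis, ours concerns the core algorithm without its heuristic extensions.

> **Algorithm 1 (core 2TA).** Begin with two empty averages, labelled short and long. For $t=1,2,\dots$:
>
> 1. Add $\theta_t$ to both averages.
> 2. If $E$ divides $t$ and the loss of the short average is at most that of the long one, *switch*: overwrite the long average with the short one, then empty the short one.

We write $S(n)$ and $L(n)$ for the two lengths at the end of step $n$, after any switch.

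Let $a_0=0$, and let $a_1<a_2<\cdots$ be the *switch points*, with $a_k=\infty$ if there are fewer than $k$ of them. The two averages coincide at the first evaluation, so $a_1=E$.

We call the short average started at $a_k$ *average $k$*. It is promoted at $a_{k+1}$ and discarded at $a_{k+2}$, and while it exists its length at step $n$ is $n-a_k$. Thus

$$
S(n)=n-a_k\ \text{ on }[a_k,a_{k+1}),
\qquad
L(n)=n-a_k\ \text{ on }[a_{k+1},a_{k+2}).
\tag{1}
$$

## 5 Analysis of the Algorithm

We adopt the four assumptions of Melis (2022), with the same numbering. Each is imposed for all $n\ge E$.

**Assumption 1.** The loss $f(\operatorname{avg}(n,\Delta))$ strictly decreases as $\Delta$ runs through $E,2E,\dots,\mathcal O_E(n)$.

**Assumption 2.** If $\Delta$ is a multiple of $E$ with $\mathcal O^E(n)\le\Delta\le n$, then $f(\operatorname{avg}(n,\mathcal O^E(n)))\le f(\operatorname{avg}(n,\Delta))$.

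**Assumption 3.** Some step $n'>n$ satisfies $\mathcal O(n')-\mathcal O(n)<n'-n$. In other words, $n-\mathcal O(n)$ is exceeded by a later term of the same sequence.

**Assumption 4.** $\mathcal O(n)\le\mathcal O(n+E)$. By our convention, this also holds at $n=0$.

The main guarantee consists of the next three propositions. Assumption 3 is needed only for the second.

**Proposition 1 (Length bounds).** *Every step $n$ satisfies $S(n)<\mathcal O(n)$ and $L(n)<2\mathcal O(n)+E$.*

**Proposition 2 (Recurring switches).** *There are infinitely many switch points.*

**Proposition 3 (Once-in-a-while optimality).** *If $n_1<n_2$ are consecutive switch points, then $L(n)\in\{\mathcal O_E(n),\mathcal O^E(n)\}$ for some step $n\in[n_1,n_2-E]$.*

We deduce all three from one definition and one inequality.

**Definition 1 (Crossing time).** The crossing time of a step $a$ is

$$
\tau(a)=\min\{\,n : n-a\ge\mathcal O(n)\,\},
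$$

with $\min\emptyset=\infty$ and $\tau(\infty)=\infty$.

**Proposition 4 (Interlacing).** *Under Assumptions 1, 2 and 4, for every $k\ge0$,*

$$
a_{k+1}\le\tau(a_k)\le a_{k+2}.
$$

*Moreover, if $a_{k+2}$ is finite, then $a_{k+2}-a_k>\mathcal O(a_{k+2})$.*

Iterating this inequality gives a further result, which is not needed for Propositions 1–3.

**Proposition 5 (Number of switches).** *Under Assumptions 1, 2 and 4, the $j$-fold iterate of $\tau$ satisfies $a_j\le\tau^j(0)\le a_{2j}$ for all $j\ge0$. The switch points are infinite in number if and only if Assumption 3 holds.*

The steps $\tau(0),\tau^2(0),\dots$ are the restarts of an oracle that knows $\mathcal O$ and restarts its average on reaching the optimal length. If the oracle has restarted $N$ times by some step, then 2TA has switched between $N$ and $2N+1$ times.

### 5.1 When Assumptions Fail

Proposition 5 describes the effect of dropping Assumption 3 alone: the algorithm eventually stops switching, while Propositions 1 and 3 remain true.

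Melis (2022) words Assumption 1 as a monotone decrease and uses it in the strict sense when proving Proposition 3. That reading is necessary. Let $E=1$ and let $\theta_t$ be the $t$-th unit vector of a sequence space, so that all tail averages are distinct. Set $f=0$ at the points $\operatorname{avg}(n,\min(n,3))$ and $f=1$ elsewhere. Then $\mathcal O(n)=\min(n,3)$, and all four assumptions hold if ties are allowed in the first. The switch points are $1,4,5,6,\dots$, and Proposition 3 fails for the pair $5,6$ because $L(5)=1$.

### 5.2 A Note on the Original Proof

The original proof is also elementary. It keeps track of both lengths before and after each possible switch, collects four auxiliary properties, and then argues three times that one sequence must meet another:

- For Proposition 1, it passes from a supposed violation to an earlier step where $S=\mathcal O^E$.
- For Proposition 2, it makes $S$ catch up with $\mathcal O$.
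- For Proposition 3, it splits into cases at $n_1$ and applies a discrete intermediate value argument to $L$ and $\mathcal O_E$.

By (1), the two lengths are pieces of the same lines $n\mapsto n-a_k$. One meeting point per line therefore suffices, and display (2) below replaces all three arguments. It also makes Proposition 3 explicit: the required step is $\min(\tau(a_k),\,a_{k+2}-E)$.

Melis (2022) also includes a secondary convergence result for least squares regression under different hypotheses. We do not treat it here.

## 6 Conclusions

The guarantee for Two-Tailed Averaging reduces to the inequality $a_{k+1}\le\tau(a_k)\le a_{k+2}$. Its left half holds because a short average of rounded-up optimal length wins its comparison. Its right half holds because a long average that does not exceed the optimal length cannot lose. Like the original results, ours concern lengths. Bounding the excess loss at the remaining steps would require more information about $f$.

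## Appendix A Proofs for the Analysis of the Algorithm

Suppose that $\tau=\tau(a)$ is finite, and put $\ell=\tau-a$. Since $\mathcal O\ge1$, we have $\tau\ge a+E$. The minimality of $\tau$ and Assumption 4 give

$$
\ell-E<\mathcal O(\tau-E)\le\mathcal O(\tau)\le\ell .
\tag{2}
$$

As $\ell$ is a multiple of $E$, it follows that $\ell=\mathcal O^E(\tau)$.

**Proposition 4 (Interlacing).** *$a_{k+1}\le\tau(a_k)\le a_{k+2}$, and $a_{k+2}-a_k>\mathcal O(a_{k+2})$ if $a_{k+2}$ is finite.*

*Proof.* If $\tau(a_k)<a_{k+1}$, then there is no switch at $\tau(a_k)$. Yet by (2) the short average there has length $\mathcal O^E(\tau(a_k))$, so Assumption 2 forces a switch. This proves the left inequality.

The right inequality is trivial if $a_{k+2}=\infty$. Otherwise, at step $a_{k+2}$, average $k$ fails to beat the strictly shorter average $k+1$. Assumption 1 then implies $a_{k+2}-a_k>\mathcal O(a_{k+2})$, and hence $\tau(a_k)\le a_{k+2}$. ∎

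**Proposition 1 (Length bounds).** *$S(n)<\mathcal O(n)$ and $L(n)<2\mathcal O(n)+E$.*

*Proof.* Let $a_k\le n<a_{k+1}$. Interlacing gives $n<\tau(a_k)$, so $S(n)=n-a_k<\mathcal O(n)$. We have $L(0)=0$, and for $n\ge E$, (1) and Assumption 4 give

$$
L(n)=n-a_{k-1}=S(n)+S(a_k-E)+E<2\mathcal O(n)+E. \qquad ∎
$$

**Proposition 2 (Recurring switches).** *Every $a_k$ is finite.*

*Proof.* By Assumption 3, the integers $n-\mathcal O(n)$ have no maximum, so they are unbounded above. Thus $\tau(a)$ is finite for every step $a$, and $a_{k+1}\le\tau(a_k)$ gives the claim by induction. ∎

**Proposition 3 (Once-in-a-while optimality).** *If $a_{k+2}$ is finite, then $L(n)\in\{\mathcal O_E(n),\mathcal O^E(n)\}$ for some $n\in[a_{k+1},a_{k+2}-E]$.*

*Proof.* Interlacing places $\tau=\tau(a_k)$ in $[a_{k+1},a_{k+2}]$. If $\tau<a_{k+2}$, then $L(\tau)=\ell=\mathcal O^E(\tau)$ by (1) and (2). If $\tau=a_{k+2}$, then the last inequality in (2) is strict by Proposition 4, so $L(\tau-E)=\ell-E=\mathcal O_E(\tau-E)$. ∎

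This completes the proof of the main guarantee.

## Appendix B Counting the Switches

**Proposition 5 (Number of switches).** *$a_j\le\tau^j(0)\le a_{2j}$ for all $j\ge0$, and every $a_k$ is finite if and only if Assumption 3 holds.*

*Proof.* The map $\tau$ is nondecreasing by definition. The inequalities are trivial for $j=0$, and if they hold for $j$, then interlacing gives

$$
a_{j+1}\le\tau(a_j)\le\tau^{j+1}(0)\le\tau(a_{2j})\le a_{2j+2}.
$$

Assumption 3 is sufficient by Proposition 2. Conversely, if every $a_k$ is finite, then $a_{k+2}-\mathcal O(a_{k+2})>a_k\to\infty$ by Proposition 4. Each term of the sequence $n-\mathcal O(n)$ is therefore exceeded by a later one, which is Assumption 3. ∎
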